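\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\Two}{\textnormal{\textsc{Two-Sided}}}
\newcommand{\One}{\textnormal{\textsc{One-Sided}}}

\title{Complexity Dichotomies for Stable Matchings\\ with Ordered Weighted Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a weighted sum of the agents' sorted utilities over stable matchings. The weights may have either sign, so these objectives include the mean, the minimum, the utility gap of Sheng and Yokoi, quantiles, trimmed means, and the Gini mean difference. If such an objective is invariant under replicating the population, it is described by a cumulative weight function $g$ on $[0,1]$. We classify every bounded, rational-valued, polynomial-time computable $g$, for arbitrary utilities consistent with the preferences. Assuming $\mathrm{FPT}\neq\mathrm{W[1]}$, the problem is solvable in polynomial time exactly when, on the open interval $(0,1)$, the function $g$ is a minimum of finitely many affine functions or a single monotone step. When the agents being compared lie on one side of the market, the condition becomes that $g$ is concave or monotone on $(0,1)$.

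We also give a polynomial-time approximation scheme for nonnegative utilities and non-increasing weights with nonnegative sum. This improves the known factor $2$ for generalized Gini stable marriage. For positive utilities, the Gini coefficient of one side can be minimized exactly. For both sides together it has an approximation scheme but is NP-hard, even for ranks in the classical marriage model.
\end{abstract}

\section{Introduction}

Every two-sided market with strict preference lists has a stable matching \cite{GS}, and it may have exponentially many \cite{IL}. A planner must therefore choose among them, and would like to know which criteria can be optimized efficiently. We call the two sides $S$ (students) and $L$ (laboratories), and refer to their members as agents.

This question has mostly been answered one criterion at a time. The total rank and the worst rank of the agents can be minimized in polynomial time \cite{ILG,Gus}, whereas the sex-equal and balanced stable marriage problems are NP-hard \cite{Kato,Feder}. Gilbert--Spanjaard \cite{GSp} considered generalized Gini indices, which apply non-increasing nonnegative weights to the sorted disutilities. With the weights given in the input, they proved NP-hardness, gave a $2$-approximation, and solved the case of a constant number of nonzero weights.

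Recently, Sheng--Yokoi \cite{SY} minimized the gap between the largest and the smallest utility in a prescribed set $A$ of agents. Their algorithm uses the fact that the rotations involving one agent form a chain. They showed that the gap is submodular when $A$ lies on one side but not in general, and they asked for a characterization of the nonlinear objectives that the chain structure makes tractable.

We answer this question for ordered weighted objectives, a standard class in inequality measurement \cite{Wey} that contains the gap.

\subsection*{Our Contribution}

Let $u_{(1)}\geq\dots\geq u_{(N)}$ be the utilities of the $N$ agents in $A$. We minimize
\begin{equation}\label{eq:def}
\Phi_g(u)=\sum_{i=1}^N\Bigl(g\bigl(\tfrac iN\bigr)-g\bigl(\tfrac{i-1}N\bigr)\Bigr)u_{(i)}
\end{equation}
for a fixed function $g$. Every family of weighted sums of sorted utilities that is invariant under replicating the population has this form: $g(p)$ is its value when a fraction $p$ of the agents have utility $1$ and the rest have utility $0$.

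We assume only that $g$ is bounded, rational-valued, and computable in polynomial time. It need not be continuous or of bounded variation. As in \cite{SY}, the market is many-to-many, and each agent has its own value function consistent with its preferences. Our main result (Corollary~\ref{cor:main}) states that, if $\mathrm{FPT}\neq\mathrm{W[1]}$, then the following hold.
\begin{itemize}
\item For general $A$, the problem is solvable in polynomial time if and only if, on $(0,1)$, the function $g$ is a \emph{minimum of finitely many affine functions} or a \emph{single monotone step}.
\item For $A\subseteq S$ or $A\subseteq L$, it is solvable in polynomial time if and only if $g$ is \emph{concave} or \emph{monotone} on $(0,1)$.
\end{itemize}
The lower bounds hold in one-to-one markets with $A=S\cup L$ and $A=L$, respectively. For general $A$, all the hard cases with non-concave $g$ are NP-hard. Table~\ref{tab:ex} gives examples.

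\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Objective & $g(p)$ for $0<p<1$ & One side & Both sides\\
\hline
Maximize the mean & $-p$ & P & P\\
Minimize the gap \cite{SY} & $1$ & P & P\\
Maximize the median & step at $1/2$ & P & P\\
Minimize mean deviation from the median & $\min\{p,1-p\}$ & P & P\\
Minimize the Gini mean difference & $p(1-p)$ & P & NP-hard\\
Maximize the interquartile mean & $-\min\{1,(2p-\frac12)^+\}$ & P & NP-hard\\
Minimize the interquartile range & indicator of $[\frac14,\frac34]$ & intractable & NP-hard\\
\hline
\end{tabular}
\caption{Examples. ``Intractable'' means not in P unless $\mathrm{FPT}=\mathrm{W[1]}$.}\label{tab:ex}
\end{table}

We also give a polynomial-time approximation scheme (PTAS) for nonnegative utilities and non-increasing weights with nonnegative sum, even when the weights are part of the input (Theorem~\ref{thm:ptas}). It covers the problem of \cite{GSp}, as well as inequality indices whose weights sum to zero. For positive utilities, the Gini coefficient can be minimized exactly on one side and has a PTAS in general (Corollary~\ref{cor:gini}). Appendix~\ref{app} rules out a fully polynomial scheme unless $\mathrm P=\mathrm{NP}$, already for ranks in the classical marriage model.

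\paragraph*{Proof Overview.}
The algorithms fix the two extreme utilities and then use the chain structure to reduce the problem to minimum cuts or to submodular function minimization.

The main difficulty is to prove hardness for every remaining $g$, since the reduction cannot choose the weights. We show that a market can simulate any nonnegative combination of translates of $g$, evaluated at a count of binary variables. If some combination, corrected by a linear term, has an isolated minimum, it encodes an exact counting constraint. If none does, Farkas' lemma produces a mean-zero random walk for which the sampled function is superharmonic. A maximum principle then shows that a non-concave $g$ has many local convexities, which again gives hardness. Separate arguments handle the case where there are too few positive or negative weights to build the linear term.

\paragraph*{Comparison with Existing Frameworks.}
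Faenza--Foussoul--He \cite{FFH} characterize the objectives that are representable by one minimum cut on the rotations. That condition is not necessary for tractability, as the gap shows \cite{SY}. Our classification concerns polynomial-time solvability itself. It also shows that the submodularity found in \cite{SY} marks a real computational difference between one side and two.

\subsubsection*{Further Related Work}

Sums of functions of individual agents' assignments are optimized in \cite{CMS,CS}, and Nash welfare is studied in \cite{DMGG}. Our algorithms adapt known techniques for ordered objectives: thresholds for sums of largest entries \cite{OT}, and geometric rounding with separable proxy costs \cite{AS,BSS,ChS}. In the reductions, the encoding of implications by a market is a variant of the poset realization in \cite{IL}. The idea of holding agents at prescribed sorted positions appears in \cite{GSp}, and the encoding of cliques by closed sets is standard \cite{JN}.

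Without stability, the average utility in a band of sorted positions can be optimized efficiently over bipartite assignments \cite{HOR}. The functionals \eqref{eq:def} are also known as signed Choquet integrals \cite{WWW}. For $g$ of bounded variation, Wang--Wu \cite{WW} characterize those that are quasi-convex under mixing of distributions. After a change of sign, their exceptional shapes on $(0,1)$ are the concave functions and the steps, which are also the exceptions in Theorem~\ref{thm:two}. Their result is not computational, and we do not use it.

\section{Problem Setting}

Each agent $a\in S\cup L$ has a capacity and a strict preference list of mutually acceptable agents on the other side. A \emph{matching} $M$ is a set of acceptable pairs that respects the capacities, and $M(a)$ is the set of partners of $a$. An acceptable pair outside $M$ \emph{blocks} $M$ if each of its members has spare capacity or prefers the other member to some current partner. A matching with no blocking pair is \emph{stable}.

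The input also contains a set $A$ of $N\geq1$ agents and, for each $a\in A$, a rational value function $v_a$ on partner sets that can be evaluated in polynomial time. Following \cite{SY}, we require $v_a$ to be \emph{consistent}: $v_a(X)\geq v_a(Y)$ whenever $|X|=|Y|$ and $a$ prefers each member of $X$ to each member of $Y\setminus X$. The utility vector of $M$ is $u(M)=(v_a(M(a)))_{a\in A}$.

Throughout, $g\colon[0,1]\cap\mathbb Q\to\mathbb Q$ is a fixed bounded function with $g(0)=0$, and $g(i/N)$ is computable in time polynomial in $N$. By scaling, we assume $|g|\leq1$. The problem $\Two(g)$ asks for a stable matching minimizing $\Phi_g(u(M))$. The problem $\One(g)$ is its restriction to instances with $A\subseteq S$ or $A\subseteq L$.

All shape conditions on $g$ refer to the rational points of the \emph{open} interval $(0,1)$.

\begin{definition}
The function $g$ is \emph{polygonal} if it is the minimum of finitely many affine functions. It is a \emph{step} if it is monotone and, for some real $\alpha\in(0,1)$, constant on each of $(0,\alpha)$ and $(\alpha,1)$.
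\end{definition}

We call a problem \emph{intractable} if a polynomial-time algorithm for it implies $\mathrm{FPT}=\mathrm{W[1]}$. Every NP-hard problem is intractable in this sense.

When $N$ is understood, we write
\[
h(i)=g(i/N),\qquad w_i=h(i)-h(i-1),\qquad \nu_u(t)=|\{a\in A: u_a>t\}|.
\]
Since $u_{(i)}>t$ exactly when $\nu_u(t)\geq i$, every $u\in[t_-,t_+]^A$ satisfies
\begin{equation}\label{eq:layer}
\Phi_g(u)=h(N)\,t_-+\int_{t_-}^{t_+}h(\nu_u(t))\,dt.
\end{equation}

\section{Preliminaries}

We use the following description of the stable matchings.

\begin{theorem}[Rotation poset \cite{BAM} and agent chains {\cite[Section~4.1]{SY}}]\label{thm:rot}
One can construct in polynomial time a poset of rotations whose downward closed sets $X$ correspond bijectively to the stable matchings $M_X$. The rotations involving an agent $a$ form a chain $\mathcal C(a)$, and $M_X(a)$ depends only on $|X\cap\mathcal C(a)|$. For consistent $v_a$, the utility of $a$ is non-increasing in this number if $a\in S$, and non-decreasing if $a\in L$.
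\end{theorem}

In particular, the set $\V$ of utility values that occur in stable matchings can be listed in polynomial time. A function of $u$ is \emph{separable} if it has the form $\sum_a c_a(u_a)$. The next lemma is standard; compare \cite{ILG,CMS,CS}.

\begin{lemma}\label{lem:sep}
A separable function, tabulated on $\V$, can be minimized in polynomial time over the stable matchings in which each utility lies in a prescribed interval. Consistency is not needed.
\end{lemma}

\begin{proof}
Add a large penalty to $c_a$ outside the interval of $a$. Charge each rotation of $\mathcal C(a)$ with the change that it causes in $c_a$. The objective becomes a constant plus the total charge of $X$, and a closed set of minimum charge is found by a minimum cut \cite{Pic}.
\end{proof}

A submodular function can be minimized in polynomial time over the closed sets of a poset, also when some elements are forced or forbidden \cite{Sch}.

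Our main reductions start from \textsc{Multicolored Clique}. Its input is a graph $G=(V,E)$ whose vertices are partitioned into $k$ independent classes, and the question is whether $G$ has a $k$-clique. It is NP-hard, and W[1]-hard with parameter $k$ \cite{FHRV}. We may assume that $k\geq3$ and that every two classes are joined by an edge.

\section{Proposed Algorithms}

\subsection{Exact Algorithms}

A \emph{cell} is specified by values $t_-\leq t_+$ in $\V$ and agents $a_-,a_+\in A$. It consists of the stable matchings with $u_{a_-}=t_-$, $u_{a_+}=t_+$, and all utilities in $[t_-,t_+]$. There are polynomially many cells, and they cover all stable matchings. Within a cell, $1\leq\nu_u(t)\leq N-1$ for $t_-<t<t_+$. Thus the integral in \eqref{eq:layer} uses $g$ only on $(0,1)$.

\begin{theorem}\label{thm:alg}
If $g$ is polygonal or a step, then $\Two(g)$ is solvable in polynomial time. If $g$ is concave or monotone, then $\One(g)$ is solvable in polynomial time.
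\end{theorem}

\begin{proof}
It suffices to optimize over one nonempty cell. We may assume $N\geq2$.

\emph{Polygonal $g$.} Write $h(i)=\min_{1\leq j\leq r}(\sigma_ji+\beta_j)$ for $1\leq i<N$, where $\sigma_1<\dots<\sigma_r$ and $r$ depends only on $g$. For thresholds $t_-=t_0\leq\dots\leq t_r=t_+$ in $\V$, consider
\begin{equation}\label{eq:proxy}
h(N)\,t_-+\sum_{j=1}^r\int_{t_{j-1}}^{t_j}\bigl(\sigma_j\nu_u(t)+\beta_j\bigr)\,dt.
\end{equation}
This function is separable and is at least $\Phi_g$ on the cell. As $t$ grows, $\nu_u(t)$ is non-increasing and changes only at points of $\V$. Hence the least index $j$ attaining $h(\nu_u(t))$ is non-decreasing, and for each $u$ some choice of thresholds gives equality. We minimize all of the at most $|\V|^{r-1}$ functions \eqref{eq:proxy} by Lemma~\ref{lem:sep} and keep the best result.

\emph{Step $g$.} Among $w_2,\dots,w_{N-1}$, at most two are nonzero, and these are consecutive and have the same sign. On the cell, $\Phi_g$ is therefore a constant plus $cu_{(k)}+c'u_{(k+1)}$ with $cc'\geq0$. Suppose $c,c'\geq0$; otherwise apply the argument to $-u$.

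For all $t\geq t'$ in $\V$, minimize the separable function $(N+1)\nu_u(t')+\nu_u(t)$. Let $u^*$ be optimal for $\Phi_g$, and let $u$ be the result for $t=u^*_{(k)}$ and $t'=u^*_{(k+1)}$. Then $\nu_u(t')\leq\nu_{u^*}(t')\leq k$. If $\nu_u(t')<k$, then also $\nu_u(t)<k$. Otherwise $\nu_u(t')=\nu_{u^*}(t')$, and so $\nu_u(t)\leq\nu_{u^*}(t)<k$. In both cases $u_{(k)}\leq t$ and $u_{(k+1)}\leq t'$, so $u$ is optimal.

\emph{One side.} Let $A\subseteq L$; the other case is symmetric. By Theorem~\ref{thm:rot}, the cell is described by forced and forbidden rotations. Moreover, $u(M_{X\cup Y})$ and $u(M_{X\cap Y})$ are the coordinatewise maximum and minimum of $u(M_X)$ and $u(M_Y)$. If $g$ is monotone, then by \eqref{eq:layer} the smallest or the largest closed set of the cell is optimal.

For each $t$, the map $X\mapsto\{a:u_a(M_X)>t\}$ preserves unions and intersections. A concave function of cardinality is submodular. Thus, for concave $g$, \eqref{eq:layer} shows that $X\mapsto\Phi_g(u(M_X))$ is submodular on the cell.
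\end{proof}

\subsection{An Approximation Scheme}

For $p_1\geq\dots\geq p_N\geq0$ and $y\geq0$, write $\|y\|_p=\sum_ip_iy_{(i)}$. The following lemma is a form of the proxy-cost technique of \cite{AS,BSS,ChS}.

\begin{lemma}\label{lem:round}
Given $p$, $Y\geq0$, and $\varepsilon\in(0,1]$, one can list $(2N/\varepsilon)^{O(1/\varepsilon)}$ separable functions $\psi$, each at least $\|\cdot\|_p$ on $[0,Y]^N$, such that every $y\geq0$ with $y_{(1)}=Y$ satisfies $\psi(y)\leq(1+\varepsilon)\|y\|_p$ for some listed $\psi$.
\end{lemma}

\begin{proof}
If $p_1Y=0$, take $\psi=0$. Otherwise scale so that $p_1=Y=1$. Put $\delta=\varepsilon/4$ and $\Gamma=\{(1+\delta)^{-j}:0\leq j\leq r\}$, where $r$ is least with $(1+\delta)^{-r}\leq\delta/N$. Round the entries of $p$ and $y$ up to $\Gamma$, obtaining $\bar p$ and $\bar y$. Then
\[
\|y\|_p\leq\|\bar y\|_{\bar p}\leq(1+\delta)^2\|y\|_p+\delta.
\]
If $y_{(1)}=1$, then $\|y\|_p\geq1$, and the right-hand side is at most $(1+\varepsilon)\|y\|_p$.

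The partial-sum function of $\bar p$ is a minimum of at most $r+1$ affine functions on $\{0,\dots,N\}$. Hence $\|\bar y\|_{\bar p}$ is the minimum of the corresponding functions \eqref{eq:proxy} of $\bar y$, with $t_-=0$, $t_+=1$, and thresholds in $\Gamma\cup\{0\}$. These functions are separable in $y$. Since the thresholds are ordered, there are $2^{O(r)}$ of them.
\end{proof}

\begin{theorem}\label{thm:ptas}
Suppose that the utilities are nonnegative, though not necessarily consistent. Given rational weights $w_1\geq\dots\geq w_N$ with $W=\sum_iw_i\geq0$ and $\varepsilon\in(0,1]$, the minimum of $\Phi(u)=\sum_iw_iu_{(i)}$ over stable matchings can be approximated within $1+\varepsilon$ in time $(2N/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial. For positive utilities, the same holds for $\Phi(u)/\sum_au_a$.
\end{theorem}

\begin{proof}
Let $p_i=(w_i)^+$ and $p'_i=(-w_{N+1-i})^+$, where $x^+=\max\{x,0\}$. For every $c$,
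\[
\Phi(u)\leq Wc+\|(u-c)^+\|_p+\|(c-u)^+\|_{p'}.
\]
Equality holds if $c=u_{(k)}$, where $k$ is the last index with $w_k\geq0$.

Enumerate all $t_-\leq c\leq t_+$ in $\V$. Apply Lemma~\ref{lem:round} to $(p,t_+-c)$ and to $(p',c-t_-)$. For each pair $\psi,\psi'$ from the two lists, use Lemma~\ref{lem:sep} to minimize
\[
\Psi(u)=Wc+\psi((u-c)^+)+\psi'((c-u)^+)
\]
subject to $u\in[t_-,t_+]^A$. On this domain $\Psi\geq\Phi$. For an optimal $u^*$, the choice $(t_-,c,t_+)=(u^*_{(N)},u^*_{(k)},u^*_{(1)})$ gives some $\Psi$ with $\Psi(u^*)\leq(1+\varepsilon)\Phi(u^*)$, because $Wc\geq0$. The best matching found is therefore a $(1+\varepsilon)$-approximation.

For the ratio, minimize $\Psi(u)/\sum_au_a$ instead. This can be done exactly by binary search on $\lambda$, since $\Psi(u)-\lambda\sum_au_a$ is separable and all ratios have polynomial encoding length.
\end{proof}

The \emph{Gini coefficient} of $u>0$ is $\sum_{\{a,b\}\subseteq A}|u_a-u_b|\big/\bigl(N\sum_au_a\bigr)$. By \eqref{eq:layer}, it equals $N\Phi_g(u)/\sum_au_a$ for $g(p)=p(1-p)$.

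\begin{corollary}\label{cor:gini}
For positive utilities, minimizing the Gini coefficient over stable matchings has a PTAS. If the utilities are consistent and $A$ lies on one side, it is solvable exactly in polynomial time.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:ptas}. On one side, $\Phi_g(u)-\lambda\sum_au_a$ is submodular on each cell, so the same binary search applies.
\end{proof}

\section{Hardness of the Remaining Cases}

\subsection{Constructing Markets}

We describe the reductions in an intermediate language. A \emph{system} consists of the following.
\begin{itemize}
\item Integer variables $x$, each with a range $\{0,\dots,n_x\}$, where $n_x\geq1$ is given in unary.
\item Implications $x\geq i\Rightarrow y\geq j$ with $1\leq i\leq n_x$ and $1\leq j\leq n_y$. The corresponding arcs $(x,y)$ must form an acyclic digraph without parallel arcs.
\item A vector of $N$ \emph{entries}. Each entry is a constant, a non-decreasing function of one variable (\emph{rising}), or a non-increasing function of one variable (\emph{falling}). At most $N/3$ entries are non-constant.
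\end{itemize}
The goal is to minimize $\Phi_g$ of this vector over the assignments that satisfy the implications.

\begin{lemma}\label{lem:market}
A system can be converted in polynomial time into a one-to-one instance with $A=S\cup L$ whose stable matchings correspond to the feasible assignments and have the same objective values. If there are no falling entries, this can also be done with $A=L$.
\end{lemma}

\begin{proof}
Replace each entry by $R=6\sum_x(n_x+1)$ copies, which does not change $\Phi_g$. Let $p_x$ be $n_x+1$ plus the number of copies that depend on $x$. For each $x$, create a \emph{cycle} of students $s_i$ and laboratories $\ell_i$, indexed modulo $p_x$, with lists
\[
s_i:\ \ell_i\succ\ell_{i+1}\succ\dots\succ\ell_{i+n_x},\qquad
\ell_i:\ s_{i-n_x}\succ\dots\succ s_{i-1}\succ s_i.
\]
We say that $(s_i,\ell_{i+j})$ has \emph{shift} $j$. For each implication $x\geq i\Rightarrow y\geq j$, add an acceptable \emph{link} between a student of the cycle of $x$ and a laboratory of the cycle of $y$. The student ranks it between shifts $i-1$ and $i$. The laboratory ranks it between shifts $j$ and $j-1$.

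The matching with all shifts zero is perfect and gives every student the first choice. All stable matchings cover the same agents \cite{GI}, so all are perfect. Each cycle has equally many students and laboratories, so the links in a perfect matching form a circulation in the implication digraph. By acyclicity, no link is used.

Suppose that $\ell_i$ has shift $j\geq1$ in a stable matching. Its partner prefers $\ell_{i-1}$, with which it has shift $j-1$. Stability forces $\ell_{i-1}$ to have shift at least $j$. Going around the cycle shows that all its shifts are equal; we take this shift as the value of the variable. Conversely, when the shifts in each cycle are equal, no pair within a cycle blocks. A link blocks exactly when its implication is violated.

Since $\sum_xp_x\leq R/6+RN/3\leq RN/2$, we can add isolated pairs until $|A|=RN$. Assign the rising and falling copies to distinct laboratories and students, respectively, of the appropriate cycles. Assign the constant copies to the other members of $A$. Each agent values a partner as its entry prescribes for that shift, and values a link like the next worse partner in its cycle. Extended additively to sets, these values are consistent.
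\end{proof}

We call $1,\dots,N$ the \emph{positions}. A \emph{module} is a vector $z$ of $r$ entries together with $r$ consecutive positions $b+1,\dots,b+r$. Its \emph{contribution} is $\sum_{i=1}^rw_{b+i}z_{(i)}$.

Modules on disjoint sets of positions can be combined. Add a constant to the entries of each module so that modules on earlier positions always have larger entries, and fill the unused positions with constants of suitable intermediate sizes. Then $\Phi_g$ is a constant plus the sum of the contributions. If the modules use at most $N/3$ positions, the result is a system.

Position $i$ is an \emph{ascent} if $w_i>0$ and a \emph{descent} if $w_i<0$. For a monotone function $f$, the single entry $f(x)/w_i$ at such a position contributes $f(x)$. We call this a \emph{unary module}. Its entry is rising if we use an ascent for non-decreasing $f$ and a descent for non-increasing $f$.

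\subsection{Concave Functions}

\begin{theorem}\label{thm:concave}
If $g$ is concave but not polygonal, then $\Two(g)$ is intractable. If, in addition, $g$ is strictly concave on some interval, then $\Two(g)$ is NP-hard.
\end{theorem}

\begin{proof}
Being concave and non-constant, $g$ is strictly monotone on an interval of some length $\eta>0$. There are infinitely many points near which $g$ is not affine, since otherwise it would be polygonal. Given $k$, we can thus find by enumeration $k$ rational triples, spanning disjoint intervals, on none of which $g$ is affine. Let $N_0\geq12k/\eta$ be a multiple of their denominators. The weights for population size $N_0$ then contain $k$ disjoint consecutive pairs $(W_i,W_i')$ with $W_i>W_i'$. If $g$ is strictly concave on an interval, such pairs already exist for some $N_0=O(k)$.

Number the vertices of $G$ as $0,\dots,n$, and take variables $x_i,y_i\in\{0,\dots,n\}$ for $1\leq i\leq k$. Let $N=RN_0$, with $R$ chosen below. The $i$th pair of weights becomes a block of $2R$ positions. On it, place $R$ entries $\Lambda x_i$ and $R$ entries $\Lambda(n-y_i)$. This module contributes
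\[
\tfrac\Lambda2(W_i+W_i')(x_i+n-y_i)+\tfrac\Lambda2(W_i-W_i')\,|x_i+y_i-n|.
\]
Cancel the first term by two unary modules. For sufficiently large $\Lambda$, of polynomial encoding length, the second term outweighs all the costs below and forces $y_i=n-x_i$.

Let $c(x,x')$ be $0$ for adjacent vertices and $1$ otherwise. Taking finite differences gives
\[
c(x_i,x_j)=\sum_{a,b=0}^nc_{ab}\,[x_i\geq a]\,[x_j\geq b],
\]
where brackets denote indicators. We implement this expression for each $i<j$. A term with $ab=0$ needs at most a unary module. If $a,b\geq1$ and $c_{ab}>0$, rewrite the term as
\[
c_{ab}[x_i\geq a]-c_{ab}[x_i\geq a][y_j\geq n-b+1].
\]
Every remaining product now has a negative coefficient. Replace it by a new binary variable that implies both factors, and give that variable the coefficient through a unary module. At an optimum, the variable equals the product. Up to a known constant, the optimum is therefore $\min\sum_{i<j}c(x_i,x_j)$, which is zero exactly when $G$ has a $k$-clique.

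Let $R=O(k^2n^2)$ be the number of unary modules. At least $\eta N-2\geq12kR-2$ weights are nonzero, so these modules fit outside the $k$ blocks. In total we use $(2k+1)R\leq N/3$ positions. Lemma~\ref{lem:market} completes the reduction. Its running time is a computable function of $k$ times a polynomial, and is polynomial if $N_0=O(k)$.
\end{proof}

The first claim cannot be strengthened to NP-hardness unless NP has quasi-polynomial algorithms. Indeed, let $g$ interpolate $p(1-p)$ linearly between the points $2^{-i}$, $i\geq0$. Then $h$ has $O(\log N)$ affine pieces, and the threshold algorithm of Theorem~\ref{thm:alg} runs in quasi-polynomial time.

\subsection{Hard Configurations}

For the rest of this section, fix a \textsc{Multicolored Clique} instance, and put $K=\binom k2$ and $m=(|V|+1)^3$.

\begin{definition}
A \emph{profile} is a function
\[
F(j)=\sum_{b\in B}\lambda_b\,h(b+dj)\qquad(j=-m,\dots,m),
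\]
where $d$ is a positive integer, $B\subseteq\{dm,\dots,N-dm\}$, and the $\lambda_b$ are positive rationals. It \emph{occupies} the positions in $\bigcup_{b\in B}(b-dm,b+dm]$.
\end{definition}

A \emph{literal} is a binary variable or its negation.

\begin{lemma}\label{lem:count}
Let $F$ be a profile, let $z$ count the true literals in a list of $\mu\leq m$ literals, with repetitions allowed, and let $z_0\in\{0,\dots,m\}$. There are modules within the positions of $F$ whose total contribution is $F(z-z_0)$ plus a constant. If no literal is negated, they have no falling entries.
\end{lemma}

\begin{proof}
Write $F(z-z_0)=\sum_{i=1}^r\lambda_ih(b_i+dz)$ with $b_1<\dots<b_r$. The intervals $(b_i,b_i+d\mu]$ are occupied by $F$. By splitting the sum wherever two consecutive intervals are disjoint, we may assume that their union is $(b_1,b_r+d\mu]$.

We build one module on this interval. Put $\Lambda_i=\lambda_i+\dots+\lambda_r$ and $\Lambda_{r+1}=0$. For each literal, take $d$ entries that equal $\Lambda_1$ if it is true and $0$ otherwise. For each $i<r$, take $b_{i+1}-b_i$ constant entries $\Lambda_{i+1}$. For $\Lambda_{i+1}<t<\Lambda_i$, exactly $b_i-b_1+dz$ entries exceed $t$. As in \eqref{eq:layer}, the contribution is $\sum_i\lambda_i\bigl(h(b_i+dz)-h(b_1)\bigr)$.
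\end{proof}

\begin{definition}
A \emph{kink} is a pair of positions $i,i+1$ with $w_i<w_{i+1}$.
A profile $F$ is
\begin{itemize}
\item a \emph{valley of tilt $\sigma$} if $F(j)+\sigma j>F(0)$ for all $j\neq0$;
\item a \emph{left wall of length $r$} if $F(j)>F(0)$ for $-r\leq j<0$ and $F(j)\geq F(0)$ for $0\leq j\leq m$.
\end{itemize}
A wall of length $m$ is \emph{full}. A \emph{left barrier} is either one left wall of length $K$, or $K$ left walls of length $1$ on disjoint positions. Right walls and right barriers are defined by replacing $F(j)$ with $F(-j)$.
\end{definition}

In particular, a full wall is a barrier.

\begin{lemma}\label{lem:config}
Suppose that we are given one of the following configurations, whose parts occupy disjoint sets of positions of total size at most $N/3$:
\begin{enumerate}
\item[(a)] a valley and, unless its tilt is zero, $m$ ascents and $m$ descents;
\item[(b)] $m$ kinks, $m$ ascents, and $m$ descents;
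\item[(c)] a left barrier, and either a full right wall or $m$ ascents;
\item[(d)] a right barrier, and either a full left wall or $m$ descents.
\end{enumerate}
Then we can construct in polynomial time a system without falling entries whose optimum determines whether $G$ has a $k$-clique. If falling entries are allowed, ascents and descents may replace each other, and so may left and right walls.
\end{lemma}

\begin{proof}
Take binary variables $x_v$ for $v\in V$ and $y_e$ for $e\in E$, where $y_e$ implies $x_v$ for $v\in e$. Put $x=\sum_vx_v$ and $y=\sum_ey_e$. A $k$-clique gives an assignment with $x=k$ and $y=K$. Conversely, an assignment with $x\leq k$ and $y\geq K$ gives a $k$-clique.

(a) Let $z=(|E|+1)x+y$, which counts at most $m$ literals, and let $z_0=(|E|+1)k+K$. Lemma~\ref{lem:count} and one unary module per variable produce $F(z-z_0)+\sigma(z-z_0)$. This is at least $F(0)$, with equality exactly when $x=k$ and $y=K$.

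(b) The entries $\lambda x_v,\lambda x_{v'}$ on a kink contribute
$\lambda w_i(x_v+x_{v'})+\lambda(w_{i+1}-w_i)x_vx_{v'}$.
With one kink per non-adjacent pair and one unary module per vertex, we obtain $2\sum_{\{v,v'\}\notin E}x_vx_{v'}-x$. Its minimum is the negative of the clique number.

(c) If the barrier is one wall $F$, let $P=F(y-K)-F(0)$. Otherwise assign one wall $F_{ij}$ to each pair of classes, let $y_{ij}$ count the selected edges between them, and let $P=\sum_{i<j}(F_{ij}(y_{ij}-1)-F_{ij}(0))$. In both cases $P\geq0$, with $P=0$ for a clique and $P>0$ whenever $y<K$. Scale the walls so that $P>k$ whenever $y<K$.

If a full right wall $F'$ is given, let $P'=F'(x-k)-F'(0)$. Otherwise use the ascents to build $P'=x-k$. Then $P'\geq-k$, with $P'=0$ for $x=k$ and $P'>0$ for $x>k$. Hence $\min(P+P')\leq0$ exactly when $G$ has a $k$-clique.

(d) Use $1-x_v$ and $1-y_e$ as the variables of the system, with the implications reversed. Replacing $z$ by $\mu-z$ and $z_0$ by $\mu-z_0$ changes the sign of $z-z_0$, so the proof of (c) applies.

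If falling entries are allowed, the literals of each wall can be negated independently, and a unary module can use any nonzero weight.
\end{proof}

\subsection{Structural Observations}

We now find these configurations in the weights of a fixed $g$. Below, $C$ denotes a positive integer that depends only on $g$ and on the interval $J$, if one is mentioned. Intervals $J\subseteq(0,1)$ are open and have rational endpoints. The finitely many constants that depend on $g$ are built into the reductions.

The first lemma is the main step.

\begin{lemma}\label{lem:dense}
Suppose that $g$ is not concave. There is $C$ such that, for every multiple $N\geq Cm^6$ of $C$, one can find in polynomial time either $m$ disjoint kinks or a valley occupying at most $4m^2$ positions.
\end{lemma}

\begin{proof}
Any $2m$ kinks include $m$ disjoint ones, so assume that there are fewer than $2m$. Then $h$ consists of at most $2m$ concave pieces. Each piece has total variation at most $4$, and hence
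\begin{equation}\label{eq:var}
\textstyle\sum_i|w_i|\leq8m.
\end{equation}
Consider the following inequalities in the variables $\sigma$ and $\lambda_b\geq0$, where $m\leq b\leq N-m$:
\[
\sum_b\lambda_b\bigl(h(b+j)-h(b)\bigr)+\sigma j\geq1\qquad(0<|j|\leq m).
\]
If they are feasible, a basic solution has at most $2m$ nonzero $\lambda_b$ and gives the required valley.

Suppose that they are infeasible. By Farkas' lemma, there is a probability distribution $\pi$ on $\{j:0<|j|\leq m\}$ with mean zero such that the operator
\[
(\D f)(b)=\sum_j\pi_j\bigl(f(b+j)-f(b)\bigr)
\]
satisfies $\D h\leq0$ on $[m,N-m]$. The variance $v=\sum_j\pi_jj^2$ lies in $[1,m^2]$. We show that $h$ is then close to a concave function.

Write $\Delta f(b)=f(b+1)-2f(b)+f(b-1)$. We have
\[
f(b+j)-f(b)-j\bigl(f(b+1)-f(b)\bigr)=
\begin{cases}
\sum_{i=1}^{j-1}(j-i)\,\Delta f(b+i)&(j>0),\\[1mm]
\sum_{i=j+1}^{0}(i-j)\,\Delta f(b+i)&(j<0).
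\end{cases}
\]
Averaging over $\pi$ gives $\D f(b)=\sum_{|i|<m}\tau_i\Delta f(b+i)$ with $\tau_i\geq0$. Substituting $f(b)=b^2$ shows that $\sum_i\tau_i=v/2$. Thus
\[
H(b)=\frac2v\sum_{|i|<m}\tau_ih(b+i)
\]
is a local average of $h$, and $\Delta H=\frac2v\D h\leq0$. So $H$ is concave on $[m,N-m]$, and $|H|\leq1$.

Fix rationals $0<p_1<p_2<p_3<1$ and $\varepsilon>0$ such that $g(p_2)$ lies at least $5\varepsilon$ below the chord of $g$ between $p_1$ and $p_3$. Let $C$ be a multiple of their denominators. On $[p_1N/2,(1+p_3)N/2]$, concavity and boundedness show that the increments of $H$ are $O(1/N)$. It follows that $|\D h|<\gamma$ there, for some $\gamma=O(m^2/N)$. The implied constants depend only on $g$.

Let $y\in\{p_1N,p_2N,p_3N\}$. By \eqref{eq:var}, among any $\lceil8m/\varepsilon\rceil$ consecutive blocks of $2m$ positions, there is one on which $h$ varies by at most $\varepsilon$. Hence there are integers $y_1\leq y\leq y_2$, within $O(m^2)$ of $y$, such that $h$ varies by at most $\varepsilon$ on each $[y_i-m,y_i+m]$.

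For either sign, put $f(b)=\pm h(b)+\gamma(b-y)^2$. On $[y_1,y_2]$ we have $\D f=\pm\D h+\gamma v>0$. The maximum of $f$ on $[y_1-m,y_2+m]$ is therefore attained outside $[y_1,y_2]$, at a point $b^*$ within $m$ of some $y_i$. Since $|h(b^*)-H(y_i)|\leq\varepsilon$ and $|H(y_i)-H(y)|=O(m^2/N)$, we obtain
\[
\pm h(y)=f(y)\leq f(b^*)\leq\pm H(y)+\varepsilon+O(m^6/N).
\]
For large $C$, this gives $|h(y)-H(y)|\leq2\varepsilon$ at all three points. As $H$ is concave, $g(p_2)$ lies at most $4\varepsilon$ below the chord, a contradiction.
\end{proof}

The next two lemmas apply when ascents or descents are scarce.

\begin{lemma}\label{lem:sparse}
Suppose that $g$ is not constant on $J$. There is $C$ such that the following holds for all $T\geq1$ and every multiple $N\geq CmT$ of $C$. If fewer than $T$ weights are nonzero, one can find in polynomial time a full left or right wall occupying at most $3m$ positions, all in $NJ$.
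\end{lemma}

\begin{proof}
Fix $p<q$ in $J$ with $g(p)\neq g(q)$. Within $2mT$ positions to the left of $pN$ there are $2m$ consecutive zero weights, and likewise to the right of $qN$. For suitable $C$, we obtain $[a,a']\subseteq NJ$ such that $h$ is constant on $[a,a+2m]$ and on $[a'-2m,a']$, but not on $[a,a']$. Let $\mu$ be the minimum of $h$ on $[a,a']$.

If $h(a)>\mu$, the leftmost minimizer $b$ lies in $[a+2m,a'-2m]$, and $h(b+j)$ is a full left wall. If $h(a)=\mu$, let $b$ be largest such that $h=\mu$ on $[a,b]$. Again $b\in[a+2m,a'-2m]$. The profile $\sum_{i=0}^{m-1}h(b-i+j)$ equals $m\mu$ for $j\leq0$. For $j>0$ it contains the term $h(b+1)>\mu$, and its other terms are at least $\mu$. It is therefore a full right wall.
\end{proof}

A real number $\alpha\in(0,1)$ is a \emph{descent point} if $g$ is non-decreasing on no neighborhood of $\alpha$. \emph{Ascent points} are defined symmetrically. By compactness, $g$ is non-decreasing on every open interval without descent points, and non-increasing on every open interval without ascent points.

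\begin{lemma}\label{lem:barrier}
Suppose that $J$ contains a descent point. There is a computable integer function $\phi$ such that the following holds for all $T\geq1$ and every multiple $N\geq\phi(K)mT$ of $\phi(K)$. If there are fewer than $T$ descents, there is a left barrier occupying at most $\phi(K)m$ positions, all in $NJ$. It can be found in time $\phi(K)N^{O(1)}$. The same holds for ascent points, ascents, and right barriers.
\end{lemma}

\begin{proof}
The last statement follows by reflection. In each case below, we take $\phi(K)$ to be a sufficiently large multiple of the denominators of the rationals chosen.

\emph{Case 1: $J$ has infinitely many descent points.}
By enumeration, find rationals $p_1<q_1<\dots<p_K<q_K$ in $J$ with $g(p_i)>g(q_i)$. Each interval $(p_iN,q_iN]$ contains a descent. Starting there, move to the next descent as long as it is at most $m$ positions further right. After fewer than $mT$ positions, we stop at a descent $b$ with $w_{b+1},\dots,w_{b+m}\geq0$. Then $h(b+j)$ is a left wall of length $1$. The $K$ walls are disjoint and lie in $NJ$.

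In the other cases, $J$ has an isolated descent point $\alpha$. Choose $\delta>0$ such that $(\alpha-\delta,\alpha+\delta)\subseteq J$ and $g$ is non-decreasing on each of $(\alpha-\delta,\alpha)$ and $(\alpha,\alpha+\delta)$. Let $g_-$ and $g_+$ be its one-sided limits at $\alpha$.

\emph{Case 2: $g(q)<g_-$ for some rational $q\in[\alpha,\alpha+\delta)$.}
Choose rationals $p\in(\alpha-\delta,\alpha)$ with $g(p)>g(q)$, and $r\in(q,\alpha+\delta)$. By monotonicity on the two sides of $\alpha$, the leftmost minimizer $b$ of $h$ on $[pN,rN]$ lies in $[\alpha N,\alpha N+1]$. Hence $h(b+j)$ is a full left wall.

\emph{Case 3: $g\geq g_-$ on $[\alpha,\alpha+\delta)$.}
Since $\alpha$ is a descent point, it must be rational with $g(\alpha)>g_+$. After decreasing $\delta$, we have $g\leq g(\alpha)-\eta$ on $(\alpha,\alpha+\delta)$ for some rational $\eta>0$. Put
\[
a=\alpha N,\qquad Q=1+4/\eta,\qquad \varepsilon=\eta/(2KQ^K).
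\]
The differences $h(a+K^{e+1})-h(a+K^e)$, for $0\leq e<\lceil2/\varepsilon\rceil$, sum to at most $2$. So some $d=K^e$ in this range satisfies $h(a+Kd)-h(a+d)\leq\varepsilon$. Define
\[
F(j)=\sum_{i=1}^KQ^ih\bigl(a+d(i+j)\bigr).
\]
This profile occupies at most $3dm$ positions, and $d$ is bounded by a computable function of $K$. We may therefore assume that all its arguments lie at distance less than $\delta N$ from $a$.

For $j\geq0$, monotonicity gives $F(j)\geq F(0)$. For $j=-t$ with $1\leq t\leq K$, compare the terms with those of $F(0)$. The term $i=t$ gains at least $\eta Q^t$. Each term $i<t$ loses at most $2Q^i$, and each term $i>t$ loses at most $\varepsilon Q^i$. Thus
\[
F(-t)-F(0)\geq\eta Q^t-\frac{2Q^t}{Q-1}-\varepsilon KQ^K=\frac\eta2(Q^t-1)>0,
\]
and $F$ is a left wall of length $K$.
\end{proof}

Finally, we treat functions that change at only one point.

\begin{lemma}\label{lem:single}
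Suppose that $g$ is constant on each of $(0,\alpha)$ and $(\alpha,1)$ but is not monotone. There is $C$ such that, for every multiple $N\geq Cm$ of $C$, one can find in polynomial time a valley of tilt zero occupying at most $4m$ positions.
\end{lemma}

\begin{proof}
Let $g_-$ and $g_+$ be the two constants. Then $\alpha$ is rational, and $c=g(\alpha)$ is smaller than both or larger than both. Put $a=\alpha N$. In the first case, take $F(j)=h(a+j)$. In the second, assume by reflection that $c>g_-\geq g_+$. Put $Q=1+2/(c-g_-)$ and
\[
F(j)=\sum_{i=1}^m\bigl(h(a+i+j)+Q^ih(a-i+j)\bigr).
\]
For $1\leq t\leq m$, we have
\begin{align*}
F(-t)-F(0)&=(c-g_+)+(t-1)(g_--g_+)>0,\\
F(t)-F(0)&=Q^t(c-g_-)-(g_--g_+)\textstyle\sum_{i=1}^{t-1}Q^i>0.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of the Dichotomies}

\begin{theorem}\label{thm:two}
If $g$ is neither concave nor a step, then $\Two(g)$ is NP-hard.
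\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:market} and~\ref{lem:config}, it suffices to find a configuration, with falling entries allowed. Put $T=6m^2$ and $N=3Cm^6T$, where $C$ is a common multiple of the constants in the lemmas used below. Each configuration will occupy at most $T\leq N/3$ positions.

As $g$ is not constant, it has an ascent point or a descent point. If there is only one such point, then $g$ is constant on each side of it. It is not monotone, because it is not a step, so Lemma~\ref{lem:single} gives (a).

Otherwise $g$ is non-constant on each of two disjoint intervals. If fewer than $T$ weights are nonzero, Lemma~\ref{lem:sparse} gives two disjoint full walls, and hence (c). If at least $T$ weights are nonzero, apply Lemma~\ref{lem:dense}. At least $2m$ nonzero weights remain outside the positions that it uses, which gives (a) or (b).
\end{proof}

\begin{theorem}\label{thm:one}
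If $g$ is neither concave nor monotone, then $\One(g)$ is intractable.
\end{theorem}

\begin{proof}
We now need a configuration with the stated signs and directions. Since $g$ is not monotone, it has both an ascent point and a descent point. If there is only one point of either kind in total, Lemma~\ref{lem:single} gives (a) as before. Otherwise fix disjoint intervals $J_\uparrow$ and $J_\downarrow$ that contain an ascent point and a descent point, respectively.

Let $\phi$ be the product of the functions that Lemma~\ref{lem:barrier} gives for these intervals. Put $T=6m^2+\phi(K)m$ and $N=3C\phi(K)m^6T$, with $C$ as above. There are four cases.
\begin{enumerate}
\item There are at least $T$ ascents and at least $T$ descents. Lemma~\ref{lem:dense} gives (a) or (b).
\item There are at least $T$ ascents and fewer than $T$ descents. Lemma~\ref{lem:barrier} gives a left barrier, and at least $m$ ascents lie outside it. This is (c).
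\item There are fewer than $T$ ascents and at least $T$ descents. Symmetrically, we obtain (d).
\item There are fewer than $T$ of each. By Lemma~\ref{lem:barrier}, $NJ_\downarrow$ contains a left barrier and $NJ_\uparrow$ contains a right barrier. By Lemma~\ref{lem:sparse}, applied with $2T$, each also contains a full wall. If the wall in $NJ_\uparrow$ is a right wall, it forms (c) with the left barrier. If the wall in $NJ_\downarrow$ is a left wall, it forms (d) with the right barrier. Otherwise the two full walls have opposite directions and together form (c).
\end{enumerate}
Each configuration occupies at most $T\leq N/3$ positions. Lemmas~\ref{lem:config} and~\ref{lem:market} produce an instance with $A=L$, in time bounded by a computable function of $k$ times a polynomial in $|V|$. A polynomial-time algorithm for $\One(g)$ would thus make \textsc{Multicolored Clique} fixed-parameter tractable.
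\end{proof}

Theorems~\ref{thm:alg}, \ref{thm:concave}, \ref{thm:two}, and~\ref{thm:one} together give the classification.

\begin{corollary}\label{cor:main}
Assume $\mathrm{FPT}\neq\mathrm{W[1]}$. Let $g\colon[0,1]\cap\mathbb Q\to\mathbb Q$ be bounded, with $g(0)=0$ and with $g(i/N)$ computable in time polynomial in $N$.
\begin{enumerate}
\item[(i)] $\Two(g)$ is solvable in polynomial time if and only if $g$ is polygonal or a step on $(0,1)$.
\item[(ii)] $\One(g)$ is solvable in polynomial time if and only if $g$ is concave or monotone on $(0,1)$.
\end{enumerate}
Both statements remain true for one-to-one markets, with $A=S\cup L$ in (i) and $A=L$ in (ii).
\end{corollary}

\section{Conclusion}

Assuming $\mathrm{FPT}\neq\mathrm{W[1]}$, we classified the replication-invariant ordered weighted objectives with bounded, efficiently computable cumulative weights. Within this class, the agent chains lead to a polynomial-time algorithm whenever one exists. Our general reductions use agent-specific value functions, and it remains open whether the boundary is the same when utilities must be determined by ranks. Another question is to classify symmetric objectives that are not linear in the sorted utilities.

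\appendix
\section{NP-hardness for the Gini Coefficient of Ranks}\label{app}

For the Gini coefficient, hardness does not depend on general value functions. The \emph{rank} of an agent in a matching is the place of its partner in its list. The PTAS of Corollary~\ref{cor:gini} applies to ranks, since it does not need consistency.

\begin{theorem}
In one-to-one markets with complete strict lists, it is NP-hard to find a stable matching minimizing the Gini coefficient of the ranks of all agents. There is no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Max Cut} on a graph with edges $1,\dots,m$ and no isolated vertices. Regard each vertex $x$ as a binary variable, and create a cycle as in Lemma~\ref{lem:market} with $n_x=1$ and $p_x=2\deg(x)$. Add $8m$ dummy pairs whose members rank each other first.

Partition the cycle agents into $4m$ \emph{bands} of two agents. For edge $e$ with ends $x,y$, each of the bands $4e-3$ and $4e$ contains a student of $x$ and a laboratory of $y$. Each of the bands $4e-2$ and $4e-1$ contains a laboratory of $x$ and a student of $y$. An agent in band $j$ lists $2j-1$ dummies and then its two cycle partners. Complete all lists arbitrarily.

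Every stable matching contains the dummy pairs. The matching with all shifts $0$ is stable and gives each cycle student its best non-dummy partner, so it is student-optimal. Likewise, the matching with all shifts $1$ is laboratory-optimal, and hence student-pessimal \cite{GI}. Every cycle student therefore receives one of its two cycle partners. It follows that the stable matchings correspond to the binary assignments. In band $j$, a student of $x$ has rank $2j+x$, and a laboratory of $x$ has rank $2j+1-x$.

The rank sums of the four bands of an edge are constants plus $x-y$, $y-x$, $y-x$, and $x-y$, in this order. Thus the total rank is constant. Now consider the sum of all pairwise rank differences. The bands have disjoint ordered ranges, all above the dummies. In the sum over pairs that do not lie in a common band, the rank sum of band $j$ therefore has a coefficient that is affine in $j$. The signs $+,-,-,+$ cancel these terms. Within each band of the edge, the difference is $|x+y-1|$.

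The sum of all differences is consequently a constant plus four times the number of uncut edges. This proves NP-hardness. The sum is a polynomially bounded integer, so a fully polynomial scheme would find its exact minimum.
\end{proof}

\end{document}
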